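\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\dr}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\title{Identification and estimation of Hawkes kernels and their supports from counts in bins of fixed width}
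\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary linear Hawkes process of which only the numbers of events in consecutive bins are recorded.
The usual approximation by an integer-valued autoregressive model requires the bins to shrink.
We show that the kernel can be recovered without shrinking them.
For every fixed bin width and every number of components, the law of the counts determines the positive baseline intensities and all the kernels, which may be arbitrary non-negative integrable functions satisfying the stability condition.
For a univariate process whose kernel is bounded, vanishes outside a known interval, and has integral bounded away from zero and one, we construct a Dantzig type estimator.
From $n$ bins, it estimates a $\beta$-H\"older kernel at the rate $(\log\log n/\log n)^{\beta}$.
It estimates the end point of the support at the rate $(\log\log n)^4/(\log n)^2$, provided that the mass near this point is bounded below by a power of the distance.
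Slow rates are unavoidable.
No estimator of the kernel improves on $(\log n)^{-4\beta-1}$, and the end point cannot be estimated at any polynomial rate when the power exceeds $\beta+1$.
Regular parametric subfamilies, in contrast, admit the rate $n^{-1/2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Hawkes processes are standard models for events which trigger further events.
In many data sets the event times are unavailable, and one only knows how many events occurred in each day, week, or other recording period.
This paper studies what such counts reveal about the process when the length of the period is fixed.

Consider first a univariate process $N$ with intensity
\[
\lambda(t)=\eta+\int_{(-\infty,t)} a(t-s)\,N(\dr s),
\]
and let $\tau$ be the right end point of the support of the kernel $a$.
The observations are
\[
X_k=N([k\Delta,(k+1)\Delta)),\quad k=0,\ldots,n-1.
\]
As $\Delta\to0$, the counts are approximated by an integer-valued autoregressive model with coefficients $\Delta a(j\Delta)$; see \citet{K16,K17}.
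\citet[Section 3.3]{FT24} proposed to fit this model by the Dantzig selector and to estimate $\tau$ by $\Delta$ times the selected order.
That estimator is a multiple of $\Delta$, so it cannot converge to a general $\tau$ if $\Delta$ is imposed by the recording system.
We ask whether this limitation comes from the method or from the data.

The natural obstruction is aliasing.
Take $\Delta=1$, and let $\alpha$ be the Fourier transform of $a$.
The spectral density of the counts is proportional to
\begin{equation}\label{eq:alias}
\sum_{l\in\Z}\frac{w(\omega+2\pi l)}{|1-\alpha(\omega+2\pi l)|^2},
\quad
w(\omega)=\frac{\sin^2(\omega/2)}{(\omega/2)^2},
\end{equation}
which gives one equation for infinitely many values of $\alpha$.
However, the law of the counts for the kernel $a$ turns out to determine the law of the counts for the kernel $ca$, for every $c\in(0,1]$.
We therefore know \eqref{eq:alias} with $c\alpha$ in place of $\alpha$.
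As a function of $c$, this sum has poles at the points $1/\alpha(\omega+2\pi l)$, and the poles separate the aliased frequencies.

In Section \ref{sec:ident}, we turn this observation into an identification theorem for multivariate processes.
When event times are observed, the first two moments already determine the kernels; see \citet{BM16}.
For counts in fixed bins, the previous works known to us treat parametric kernels.
\citet{CL22} study the Whittle estimator based on \eqref{eq:alias}, and \citet{S22} and \citet{CKS25} develop likelihood based methods.
The closest result is that of \citet{ZP22}, who prove identifiability from aggregated data for parametric specifications.
\citet{A18} use integrated cumulants to estimate the integrals of the kernels.
For linear time series, aliasing is discussed by \citet{HS83}, and \citet{G15} use non-Gaussianity to resolve it in subsampled autoregressions.
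One of our tools, that exponential tilting maps a Hawkes process to another one, is known from rare event simulation; see \citet{KLM25}.

In Sections \ref{sec:est} and \ref{sec:lower}, we study rates of convergence for univariate processes with compactly supported kernels.
Polynomial rates are available when event times are observed; see, e.g., \citet{RS10}, and \citet{DR26} for a recent efficiency theory.
We are not aware of an earlier consistent nonparametric estimator of either $a$ or $\tau$ from bins of fixed width.
Our construction borrows the idea of decompounding from \citet{BG03}, Hadamard's determinants for locating poles (see \citealp{H74}), and the use of Chebyshev polynomials in moment problems, as in \citet{WY19}.

This paper makes three contributions.
First, we prove that binning loses no parameter: for every $\Delta>0$, the law of the counts determines the positive baselines and the whole matrix of non-negative integrable kernels of a stable process.
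No smoothness, decay, or support condition is needed.
Second, in the univariate case with a bounded and compactly supported kernel, we give an explicit inversion formula and consistent estimators of $a$ and $\tau$, with logarithmic rates under smoothness and boundary conditions, respectively.
Third, we show that the loss of polynomial rates is intrinsic to the nonparametric problem, and that it does not occur in regular parametric families.
Our upper and lower bounds do not match.
For the kernel they are different powers of $\log n$, and for $\tau$ the lower bound only excludes polynomial rates.

The paper proceeds as follows.
Section \ref{sec:ident} contains the identification theorem and its proof.
The estimators are introduced in Section \ref{sec:est}, and the lower bounds are stated in Section \ref{sec:lower}.
The proofs for these two sections are collected in Section \ref{sec:proofs}.

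After a change of the time unit, we may and do take $\Delta=1$.
We write $\|\cdot\|_q$ for the $L^q$ or $l_q$ norm, $M^*$ for the adjoint of a matrix $M$, and $e_j$ for the $j$th unit vector.
For an array $x$ of non-negative integers, $|x|$ is the sum of its entries and $z^x$ is the corresponding monomial.
Kernels which agree almost everywhere are identified.
For a given $\omega$, we put $w_l=w(\omega+2\pi l)$; note that $\sum_l w_l=1$.

\section{Identification of multivariate Hawkes processes from bin counts}\label{sec:ident}
Let $N=(N_1,\ldots,N_d)$ be the stationary Hawkes process with intensities
\[
\lambda_i(t)=\eta_i+\sum_{j=1}^d\int_{(-\infty,t)}a_{ij}(t-s)\,N_j(\dr s),
\]
and let $X_k=N([k,k+1))$, $k\in\Z$.
We put $A=(a_{ij})$, $G_{ij}=\int a_{ij}$, $g_j=\sum_iG_{ij}$, and $\alpha_{ij}(\omega)=\int e^{-\mi\omega t}a_{ij}(t)\,\dr t$.

\begin{assumption}\label{as:basic}
\begin{itemize}
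\item[(i)] $\eta_i>0$ for every $i$.
\item[(ii)] The kernels $a_{ij}$ are non-negative and integrable on $(0,\infty)$ and vanish elsewhere. The spectral radius of $G$ is less than one.
\end{itemize}
\end{assumption}

We use two classical facts, which only require (ii) and $\eta_i\ge0$.
By \citet{H71}, the mean of $N$ and the Fourier transform of its covariance measure are
\begin{equation}\label{eq:bartlett}
\Lambda=(I-G)^{-1}\eta,\quad
f(\omega)=(I-\alpha(\omega))^{-1}\diag(\Lambda)\{(I-\alpha(\omega))^{-1}\}^*.
\end{equation}
By \citet{HO74}, $N$ is a superposition of finite clusters.
Roots of type $j$ arrive at rate $\eta_j$, and a point of type $j$ at time $t$ has children of type $i$ according to a Poisson process with intensity $a_{ij}(\cdot-t)$.
Put the children of each point in a random order, so that the genealogy is a plane tree.
Consider a tree with root $o$ in which the vertex $v$ has type $j(v)$ and $n_v$ children.
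The intensity of clusters with this genealogy and times $(t_v)$ is
\begin{equation}\label{eq:tree}
\eta_{j(o)}\prod_v\frac{e^{-g_{j(v)}}}{n_v!}\prod_{u\to v}a_{j(v)j(u)}(t_v-t_u)\prod_v\dr t_v .
\end{equation}

The \emph{pattern} of a cluster is the array $x=(x_{k,i})_{k\in\Z,\,i\le d}$ of its bin counts.
The patterns form a Poisson process on a countable set, and $X$ is their sum.
We denote the intensity of the pattern $x$ by $\nu(x)$, and the number of its points of type $j$ by $|x|_j$.

\begin{lem}\label{lem:nu}
The law of $X$ determines $\nu$.
\end{lem}
\begin{proof}
Let $B\subset\Z$ be finite, and let $x_B$ be the restriction of $x$ to $B$.
The patterns with $x_B\ne0$ have total intensity at most $\E|X_B|<\infty$.
For $z$ in the closed unit polydisc,
\begin{equation}\label{eq:pgf}
\E[z^{X_B}]=\exp\Bigl\{\sum_x\nu(x)(z^{x_B}-1)\Bigr\}.
\end{equation}
If $y$ is a pattern supported in $B$, the coefficient of $z^{y_B}$ in the exponent is $\nu\{x:x_B=y_B\}$.
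This decreases to $\nu(y)$ as $B\uparrow\Z$.
\end{proof}

\begin{lem}\label{lem:tilt}
Let $u\in[0,\infty)^d$ and $U=\diag(u)$, and suppose that $UG$ has spectral radius less than one.
Then the process with parameters $(U\eta,UA)$ has the pattern intensity
\[
\nu^u(x)=\nu(x)\prod_jz_j(u)^{|x|_j},\quad
z_j(u)=u_j\exp\Bigl\{\sum_iG_{ij}(1-u_i)\Bigr\}.
\]
\end{lem}
\begin{proof}
Replacing $(\eta,A)$ by $(U\eta,UA)$ multiplies \eqref{eq:tree} by $z_{j(v)}(u)$ for each vertex $v$.
\end{proof}

Let $\Lambda^u$ and $f^u$ be given by \eqref{eq:bartlett} for $(U\eta,UA)$.
Computing the mean and the Fourier series of the covariances of the counts in two ways, we obtain
\begin{equation}\label{eq:moments}
\sum_x\nu^u(x)x_0=\Lambda^u,\quad
\sum_x\nu^u(x)\sum_kx_kx_0^\top e^{-\mi k\omega}=\sum_{l\in\Z}w_lf^u(\omega+2\pi l).
\end{equation}
The second identity holds for every $\omega$, since cluster sizes have finite variance and both sides are continuous.

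\begin{thm}\label{thm:ident}
Let $(\eta,A)$ and $(\eta',A')$ satisfy Assumption \ref{as:basic}.
If the corresponding sequences of bin counts have the same law, then $\eta=\eta'$ and $A=A'$.
\end{thm}
\begin{proof}
By Lemma \ref{lem:nu}, the two processes have the same $\nu$.

\emph{Step 1: $\eta$ and $G$.}
Put $\Lambda(z)=\sum_x\nu(x)x_0\prod_jz_j^{|x|_j}$ and $\ell_i(\Lambda)=\eta_i+(G\Lambda)_i$.
The map $u\mapsto z(u)$ fixes $\mathbf 1=(1,\ldots,1)^\top$ and has the invertible Jacobian $I-G^\top$ there.
Hence every $z$ near $\mathbf 1$ equals $z(u)$ for some $u$ near $\mathbf 1$, and then $\Lambda(z)=\Lambda^u$.
Since $\Lambda^u_i=u_i\ell_i(\Lambda^u)$, the vector $\Lambda=\Lambda(z)$ satisfies
\[
z_j=\frac{\Lambda_j}{\ell_j(\Lambda)}\exp\Bigl\{\sum_iG_{ij}\Bigl(1-\frac{\Lambda_i}{\ell_i(\Lambda)}\Bigr)\Bigr\}.
\]
In particular, $z\mapsto\Lambda(z)$ is a local diffeomorphism at $\mathbf 1$.
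The same formula holds with $G'$ and $\ell'$.
Thus $\log\ell_j'-\log\ell_j$ agrees with a rational function near $\Lambda(\mathbf 1)$.

Restrict this identity to a line through $\Lambda(\mathbf 1)$ and differentiate.
The derivative of $\log\ell_j'-\log\ell_j$ has only simple poles and vanishes at infinity, whereas the derivative of a rational function has no residues.
So both derivatives vanish, and $\ell_j'/\ell_j$ is constant.
At $\Lambda(\mathbf 1)$ both $\ell_j$ and $\ell_j'$ equal $\Lambda_j(\mathbf 1)$.
Hence $\ell_j'=\ell_j$, that is, $\eta=\eta'$ and $G=G'$.
It follows that the two processes have the same $z(u)$, and so the same sums \eqref{eq:moments}, for all $u\in[0,1]^d$.

\emph{Step 2: diagonal kernels.}
Fix $j$ and put $\alpha_l=\alpha_{jj}(\omega+2\pi l)$.
Take $u=ce_j$ with $0<c\le1$.
The $(j,j)$ entry of the second sum in \eqref{eq:moments} is $c\eta_j(1-cG_{jj})^{-1}H(c)$, where
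\begin{equation}\label{eq:H}
H(c)=\sum_{l\in\Z}\frac{w_l}{(1-c\alpha_l)(1-c\bar\alpha_l)}.
\end{equation}
Since $\alpha_l\to0$ as $|l|\to\infty$, the function $H$ is meromorphic on $\mathbb C$.
It is the same for both processes.

For $\zeta\ne0$, let $\mathcal L(\zeta)$ be the finite set of $l$ with $\alpha_l\in\{\zeta,\bar\zeta\}$.
The principal part of $H$ at $1/\zeta$ is $\sum_{l\in\mathcal L(\zeta)}w_l$ times that of $\{(1-c\zeta)(1-c\bar\zeta)\}^{-1}$, so it determines this sum of weights.
Write $\omega=2\pi y$, so that $w_l=\pi^{-2}\sin^2(\pi y)(y+l)^{-2}$.
If $y$ is transcendental, the numbers $(y+l)^{-2}$ are linearly independent over $\mathbb Q$, and the sum determines the set $\mathcal L(\zeta)$.
An index belonging to none of these sets has $\alpha_l=0$.
Therefore $\re\alpha_{jj}=\re\alpha'_{jj}$ almost everywhere.
As $\re\alpha_{jj}$ is the Fourier transform of $\{a_{jj}(t)+a_{jj}(-t)\}/2$, we get $a_{jj}=a'_{jj}$.

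It remains to show that $a_{ji}=a'_{ji}$ for $i\ne j$.

\emph{Step 3: the case $G_{jj}>0$.}
Take $u=\epsilon e_i+ce_j$, divide the $(i,j)$ entry of the second sum in \eqref{eq:moments} by $\epsilon$, and let $\epsilon\downarrow0$.
Put $M=(I-U\alpha)^{-1}$.
The entry $f^u_{ij}$ equals $M_{ii}\Lambda^u_i\bar M_{ji}+M_{ij}\Lambda^u_j\bar M_{jj}$.
Uniformly in the frequency, we have
\[
M_{ii}\to1,\quad
\Bigl(\frac{M_{ij}}{\epsilon},M_{ji},M_{jj}\Bigr)\to\frac{(\alpha_{ij},c\alpha_{ji},1)}{1-c\alpha_{jj}},\quad
\Bigl(\frac{\Lambda_i^u}{\epsilon},\Lambda_j^u\Bigr)\to\frac{(\eta_i+c\rho,c\eta_j)}{1-cG_{jj}},
\]
where $\rho=G_{ij}\eta_j-G_{jj}\eta_i$.
Subtract the resulting limits for the two processes.
With $\phi=\alpha_{ij}-\alpha'_{ij}$ and $\psi=\alpha_{ji}-\alpha'_{ji}$, we obtain
\begin{equation}\label{eq:cross}
\sum_lw_l\left\{\frac{\eta_j\,\phi(\omega+2\pi l)}{(1-c\alpha_l)(1-c\bar\alpha_l)}
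+\frac{(\eta_i+c\rho)\,\overline{\psi(\omega+2\pi l)}}{1-c\bar\alpha_l}\right\}=0 .
\end{equation}
This extends to an identity of meromorphic functions of $c$.

Since $a_{jj}$ is a non-zero, non-negative function, $\sup_{|\xi|\ge\pi}|\alpha_{jj}(\xi)|<G_{jj}$.
Hence $|\alpha_0|>\sup_{l\ne0}|\alpha_l|$ for all $\omega$ in an interval around zero.
Fix such an $\omega$, and consider the point $c=1/\alpha_0$.
If $\alpha_0$ is not real, only the first term with $l=0$ can have a pole there.
If $\alpha_0$ is real, only this term can have a double pole.
In both cases $\phi(\omega)=0$.

The Fourier transform of an integrable function on $(0,\infty)$ is holomorphic in the lower half plane and continuous up to the real line.
By the reflection principle, a function with these two properties which vanishes on an interval vanishes identically.
Thus $\phi\equiv0$.
The residue of \eqref{eq:cross} at $1/\bar\alpha_0$ now gives $(\eta_i\alpha_{jj}+\rho)\psi=0$ on the interval, and hence in the half plane.
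Since $\alpha_{jj}$ is not constant, $\psi\equiv0$.

\emph{Step 4: the case $G_{jj}=0$.}
Let $k,r\ge1$.
Consider the clusters which consist of one point of type $i$ in bin $0$ and $r$ points of type $j$ in bins $k,k+1,\ldots$.
The point of type $i$ is the root.
All the others are its children, because $a_{jj}=0$.
The total intensity of these clusters is therefore
\[
\frac{\eta_ie^{-g_i-rg_j}}{r!}\int_0^1Q_k(t)^r\,\dr t,\quad Q_k(t)=\int_{k-t}^\infty a_{ji}(s)\,\dr s .
\]
So $\nu$ determines all moments, and hence the law, of the bounded variable $Q_k(V)$, where $V$ is uniform on $[0,1]$.
The function $Q_k$ is continuous and non-decreasing, so it is the quantile function of this law.
This determines $a_{ji}$ on $[k-1,k]$ for every $k\ge1$.
\end{proof}

\begin{cor}\label{cor:consistent}
Let $\mathcal K$ be a compact subset of $\R^d\times(L^1)^{d\times d}$ whose elements satisfy Assumption \ref{as:basic}.
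There is an estimator based on $X_0,\ldots,X_{n-1}$ which converges almost surely to $(\eta,A)$ in this space, for every $(\eta,A)\in\mathcal K$.
\end{cor}
\begin{proof}
By \eqref{eq:tree}, each $\nu(x)$ is continuous in the parameter, and so is $\sum_x\nu(x)x_0=\Lambda$.
Scheff\'e's lemma and \eqref{eq:pgf} show that the probabilities of the cylinder sets $D_1,D_2,\ldots$ of the form $\{X_B=y\}$ are continuous.
The sequence $X$ is a shift-equivariant function of an i.i.d.\ sequence, namely the clusters rooted in each bin, so it is ergodic.
Let $\hat P_n(D_k)$ be the empirical frequencies, and minimize $\sum_k2^{-k}|\Prob_{\eta,A}(D_k)-\hat P_n(D_k)|$ over $\mathcal K$.
Almost surely, every limit point of the minimizers has the true law of the counts.
By Theorem \ref{thm:ident}, it is the true parameter.
\end{proof}

\begin{rem}
\begin{itemize}
\item[(i)] The bins may be much longer than the supports of all the kernels. The counts then still determine which components excite which, in which direction, and with what delays.
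\item[(ii)] Every injective parametrization satisfying Assumption \ref{as:basic} is identifiable from bin counts. This need not be checked family by family.
\end{itemize}
\end{rem}

\section{Applications to the estimation of the kernel and its support}\label{sec:est}
\subsection{An inversion formula}
From now on $d=1$, and we write $g=\int a$ and $\alpha_l=\alpha(\omega+2\pi l)$.
Fix constants $S>0$ and $L>2$.

\begin{assumption}\label{as:class}
\begin{itemize}
\item[(i)] $L^{-1}\le\eta\le L$ and $L^{-1}\le g\le1-L^{-1}$.
\item[(ii)] $0\le a\le L$, and $a$ vanishes outside $[0,S]$.
\end{itemize}
\end{assumption}

Let $\cH$ be the set of pairs $(\eta,a)$ satisfying Assumption \ref{as:class}, and let $\tau=\tau(a)$ be the right end point of the support of $a$.
For $\beta>0$ and $\gamma\ge1$, define
\begin{align*}
\cH_\beta&=\{(\eta,a)\in\cH:\|a\|_{C^\beta[0,S]}\le L\},\\
\cM_\gamma&=\Bigl\{(\eta,a)\in\cH:\int_{\tau-h}^\tau a(t)\,\dr t\ge L^{-1}h^\gamma\text{ for }0<h\le\tau\Bigr\}.
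\end{align*}
Here $C^\beta$ is the H\"older space, in which the derivative of order $\lceil\beta\rceil-1$ is H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$.
Unless stated otherwise, constants depend only on $S$ and $L$, and on $\beta$ or $\gamma$ where these appear.

Put $J=\lceil S\rceil$.
Successive occupied bins of a cluster differ by at most $J$.
Let $\cY_r$ be the set of patterns with this property which have $r$ points and first occupied bin $0$.
It has $(J+1)^{r-1}$ elements.
Define
\begin{equation}\label{eq:Gamma}
\Gamma_r(\omega)=\sum_{y\in\cY_r}\nu(y)\Bigl|\sum_ky_ke^{-\mi k\omega}\Bigr|^2 .
\end{equation}
Considering clusters with one or two points, we find
\begin{equation}\label{eq:etag}
\Gamma_1(0)=\eta e^{-g},\quad\Gamma_2(0)=4\eta ge^{-2g}.
\end{equation}
By Lemma \ref{lem:tilt} and \eqref{eq:moments}, the function $H$ in \eqref{eq:H} satisfies
\begin{equation}\label{eq:h}
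H(c)=\frac{1-gc}{\eta c}\sum_{r\ge1}\Gamma_r(\omega)\{ce^{g(1-c)}\}^r=:\sum_{k\ge0}h_k(\omega)c^k .
\end{equation}
Thus $h_k$ is an explicit function of $\eta$, $g$, and $\Gamma_1,\ldots,\Gamma_{k+1}$.
Put
\begin{equation}\label{eq:DE}
D_q=h_q^2-h_{q-1}h_{q+1},\quad E_q=h_qh_{q+1}-h_{q-1}h_{q+2},
\end{equation}
and
\begin{equation}\label{eq:inverse}
\alpha^{(q)}(\omega)=\frac{E_q}{2D_q}-\mi\left\{\frac{D_{q+1}}{D_q}-\Bigl(\frac{E_q}{2D_q}\Bigr)^2\right\}_+^{1/2}.
\end{equation}

\begin{prop}\label{prop:inverse}
There are constants $\omega_*\in(0,1\wedge S^{-1}]$, $\varrho\in(0,1)$, and $C$ such that, for all sufficiently large $q$ and uniformly over $\cH$,
\[
\sup_{0\le\omega\le\omega_*}|\alpha^{(q)}(\omega)-\alpha(\omega)|\le Cq\varrho^{q/2}.
\]
This remains true if each $h_k$, $q-1\le k\le q+2$, is perturbed by at most $(\varrho/(2L))^k$.
\end{prop}
See Subsection \ref{subsec:proof3} for the proof.

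\subsection{A Dantzig type estimator}\label{subsec:dantzig}
For constants $\kappa,\kappa'>0$, put
\[
q=\lfloor\kappa\log n\rfloor,\quad\lambda_n=n^{-\kappa'},\quad m=\Bigl\lfloor\frac{\kappa'\log n}{3\log\log n}\Bigr\rfloor .
\]
The estimation has two steps.

In the first step, we estimate $\alpha$ at low frequencies.
Let $B=\{-J,\ldots,(q+3)J\}$, and let $\hat P$ be the empirical distribution of the observed blocks of $|B|$ consecutive counts, indexed by $B$.
For $y\in\cY_r$ with $r\le q+3$, let $\hat\nu(y)$ be the coefficient of $z^y$ in the power series $\log\sum_x\hat P(x)z^x$.
Substitute $\hat\nu$ into \eqref{eq:Gamma}, solve \eqref{eq:etag} for $\eta$ and $g\in[0,1]$, and evaluate \eqref{eq:h}--\eqref{eq:inverse}.
Call the result $\hat\alpha(\omega)$.

In the second step, we minimize the length of the support under a supremum norm constraint, in the spirit of \citet{CT07}.
Let $\mathcal D_n$ be the set of non-negative measures $\mu$ on $[0,S]$ with mass at most one such that
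\[
\sup_{0\le\omega\le\omega_*}\Bigl|\int e^{-\mi\omega t}\mu(\dr t)-\hat\alpha(\omega)\Bigr|\le\lambda_n .
\]
This set is convex and weakly compact.
Let $\hat\tau_n$ be the smallest $t\ge0$ such that some $\mu\in\mathcal D_n$ is supported in $[0,t]$, and let $\hat\mu$ be a measurable choice of such a measure.
If the first step is undefined or $\mathcal D_n$ is empty, put $\hat\mu=0$ and $\hat\tau_n=0$.
With $\varphi_0,\varphi_1,\ldots$ the orthonormal Legendre polynomials on $[0,S]$, define
\[
\hat a_n=\sum_{k=0}^m\Bigl(\int\varphi_k\,\dr\hat\mu\Bigr)\varphi_k .
\]

\begin{thm}\label{thm:upper}
There are $\kappa,\kappa'>0$, depending only on $S$ and $L$, for which the following statements hold.
\begin{itemize}
\item[(i)] For every $\beta>0$ and all large $n$,
\[
\sup_{\cH_\beta}\E\|\hat a_n-a\|_2\le C\Bigl(\frac{\log\log n}{\log n}\Bigr)^\beta .
\]
\item[(ii)] We have $\sup_{\cH}\Prob(\hat\tau_n>\tau)\to0$, and $\hat\tau_n\to\tau$ in probability for every $(\eta,a)\in\cH$.
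\item[(iii)] For every $\gamma\ge1$ and all large $n$,
\[
\sup_{\cM_\gamma}\E|\hat\tau_n-\tau|\le C\frac{(\log\log n)^4}{(\log n)^2}.
\]
\end{itemize}
\end{thm}
See Subsection \ref{subsec:proof3} for the proof.
The estimators use neither $\beta$ nor $\gamma$.
In particular, the end point is located within its bin, without any smoothness assumption on the kernel.

\subsection{Example: Regular parametric families}
The inversion is stable on finite-dimensional families.

\begin{thm}\label{thm:param}
Let $\Theta\subset\R^p$ be compact, and let $\theta\mapsto(\eta_\theta,a_\theta)$ be an injective map from $\Theta$ to $\cH$.
Suppose that it extends to a continuously differentiable map from a neighborhood of $\Theta$ to $\R\times L^1[0,S]$, with injective derivative on $\Theta$.
Then there is an estimator with $\sup_{\theta\in\Theta}\E\|\hat\theta_n-\theta\|_2=O(n^{-1/2})$.
\end{thm}
See Subsection \ref{subsec:proof3} for the proof.
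An example is $a(t)=c(\tau-t)_+$ for $t>0$, with $(\eta,c,\tau)$ in a compact set on which Assumption \ref{as:class} holds.
Here $\tau$ is estimated at the rate $n^{-1/2}$, whatever the bin width.

\section{Lower bounds for the nonparametric rates}\label{sec:lower}
The following results show that the slow rates in Theorem \ref{thm:upper} are caused by binning and not by the estimator.
The infima are taken over all estimators based on $X_0,\ldots,X_{n-1}$.
Both bounds hold even if it is known that $\eta=1$.

\begin{thm}\label{thm:lowerkernel}
Let $\beta>0$.
If $L$ is sufficiently large in terms of $S$ and $\beta$, there is $c>0$ such that, for all large $n$,
\[
\inf_{\hat a}\sup_{\cH_\beta}\E\|\hat a-a\|_2\ge c(\log n)^{-4\beta-1}.
\]
\end{thm}

\begin{thm}\label{thm:lowertau}
Let $\beta>0$ and $\gamma>\beta+1$.
If $L$ is sufficiently large in terms of $S$, $\beta$, and $\gamma$, then for every $\kappa>0$,
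\[
n^{\kappa}\inf_{\hat\tau}\sup_{\cH_\beta\cap\cM_\gamma}\E|\hat\tau-\tau|\to\infty,\quad n\to\infty .
\]
\end{thm}
See Subsection \ref{subsec:proof4} for the proofs.

\begin{rem}
\begin{itemize}
\item[(i)] A rapid oscillation added to the kernel is not invisible by itself, because its square affects the counts.
Theorem \ref{thm:lowerkernel} rests on the fact that its \emph{sign} is almost invisible, provided that it is placed near a lag which is badly approximated by rational multiples of the bin width.
\item[(ii)] The minimax risk for the kernel lies between two powers of $\log n$.
We do not know the exact power, nor whether the risk for $\tau$ is bounded below by a power of $\log n$.
\end{itemize}
\end{rem}

\section{Proofs}\label{sec:proofs}
\subsection{Inequalities for clusters and blocks of counts}
The size $V$ of a cluster has the Borel distribution.
Uniformly over $\cH$,
\begin{equation}\label{eq:borel}
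\Prob(V=r)=\frac{e^{-gr}(gr)^{r-1}}{r!}\le g^{-1}(ge^{1-g})^r\le Ce^{-cr}.
\end{equation}
By shift invariance, $\sum_x\nu(x)x_0\psi(|x|)=\eta\E[V\psi(V)]$ for every $\psi\ge0$.

\begin{lem}\label{lem:blocks}
Let $B$ be an interval of $\ell\le n/2$ integers.
Let $P$ be the law of $X_B$, and let $\hat P$ be the empirical distribution of the $n-\ell+1$ observed blocks.
Uniformly over $\cH$,
\[
\max_x\Var[\hat P(x)]\le\frac{C\ell^2}{n},\quad\E\|\hat P-P\|_1\le e^{C\ell}n^{-c}.
\]
\end{lem}
\begin{proof}
Let $p_k$ be the total intensity of the patterns which meet both $B$ and $B+k$.
Deleting these clusters makes the two blocks independent, and it changes them with probability at most $p_k$.
So the indicators of two events, one for each block, have covariance at most $3p_k$ in absolute value.
A pattern $x$ meets at most $\ell|x|$ translates of $B$.
Hence
\[
\sum_kp_k\le\ell\sum_x\nu(x)|x_B||x|=\ell^2\eta\E[V^2],
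\]
which proves the first inequality.

For a small $c>0$, \eqref{eq:borel} gives
\[
\log\E[e^{c|X_B|}]=\sum_x\nu(x)(e^{c|x_B|}-1)\le c\sum_x\nu(x)|x_B|e^{c|x|}\le C\ell .
\]
There are at most $2^\ell n^{1/4}$ blocks whose sum is at most $(\log n)/4$.
Applying the variance bound to these blocks and Markov's inequality to the others, we get
\[
\E\|\hat P-P\|_1\le C\ell\,2^\ell n^{-1/4}+2e^{C\ell}n^{-c/4}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:est}}\label{subsec:proof3}
\begin{proof}[Proof of Proposition \ref{prop:inverse}]
For $|\xi|\ge\pi$, write $|\alpha(\xi)|=\int a(t)\cos(\xi t+\phi)\,\dr t$ with a suitable phase $\phi$.
The set of $t\in[0,S]$ with $\cos(\xi t+\phi)>\cos\epsilon$ has measure at most $\epsilon(S+2)/\pi$.
For a small constant $\epsilon$, it carries at most half of the mass of $a$, since $a\le L$ and $g\ge1/L$.
Hence there is a constant $\epsilon_0\in(0,1/4)$ such that $|\alpha(\xi)|\le(1-2\epsilon_0)g$ for $|\xi|\ge\pi$.

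Put $\omega_*=1\wedge(\epsilon_0/S)$ and $\varrho=(1-2\epsilon_0)/(1-\epsilon_0)$.
For $0\le\omega\le\omega_*$, we have $|\alpha_0|\ge(1-\epsilon_0)g$.
Therefore
\begin{equation}\label{eq:gap}
w_0\ge1/2,\quad|\alpha_0|\ge1/(2L),\quad\sup_{l\ne0}|\alpha_l|\le\varrho|\alpha_0| .
\end{equation}
Let $p_k=\sum_{j=0}^k\alpha_0^j\bar\alpha_0^{k-j}$, so that $|p_k|\le(k+1)|\alpha_0|^k$.
By \eqref{eq:H} and \eqref{eq:gap}, the coefficients $h_k$, perturbed or not, satisfy
\[
|h_k-w_0p_k|\le(k+2)\varrho^k|\alpha_0|^k .
\]
The recurrence $p_{k+1}=2(\re\alpha_0)p_k-|\alpha_0|^2p_{k-1}$ yields
\[
p_k^2-p_{k-1}p_{k+1}=|\alpha_0|^{2k},\quad p_kp_{k+1}-p_{k-1}p_{k+2}=2(\re\alpha_0)|\alpha_0|^{2k}.
\]
Consequently,
\[
\frac{(D_q,\,D_{q+1},\,E_q)}{w_0^2|\alpha_0|^{2q}}=(1,\,|\alpha_0|^2,\,2\re\alpha_0)+O(q^2\varrho^q).
\]
The imaginary part of $\alpha_0$ is $-\int a(t)\sin(\omega t)\,\dr t\le0$, since $\omega S\le1$.
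The conclusion follows from $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first control $\hat\alpha$.
Let $y\in\cY_r$ with $r\le q+3$.
The window $B$ contains at least $J$ empty bins on each side of $y$, so a cluster with $x_B=y_B$ has $x=y$.
By \eqref{eq:pgf}, $\nu(y)$ is exactly the coefficient of $z^y$ in $\log\phi(z)$, where $\phi(z)=\E[z^{X_B}]$.

On the closed unit polydisc, \eqref{eq:pgf} gives $|\phi|\ge e^{-2|B|\Lambda}\ge e^{-Cq}$.
The generating function $\hat\phi$ of $\hat P$ satisfies $|\hat\phi-\phi|\le\|\hat P-P\|_1$ there.
Let $c$ be the exponent in Lemma \ref{lem:blocks}, and consider the event
\[
\mathcal A=\{\|\hat P-P\|_1\le n^{-c/2}\}.
\]
If $\kappa$ is small, then $\Prob(\mathcal A^c)\le n^{-c/4}$ for large $n$.
On $\mathcal A$, the function $\log(\hat\phi/\phi)$ is holomorphic in the polydisc and bounded by $e^{Cq}n^{-c/2}$.
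Cauchy's inequality gives the same bound for $|\hat\nu(y)-\nu(y)|$.

After enlarging $C$, this bound also holds for the errors in $\Gamma_1,\ldots,\Gamma_{q+3}$.
It then holds for the errors in $\eta$ and $g$, because $ge^{-g}$ has a positive derivative on $[0,1)$ and $g\le1-1/L$.
Finally, it holds for the errors in $h_0,\ldots,h_{q+2}$, by Cauchy's formula on the unit circle applied to \eqref{eq:h} truncated at $r=q+3$.
None of these constants depends on $\kappa$.
Choose $\kappa$ so small that $e^{Cq}n^{-c/2}\le(\varrho/(2L))^{q+2}$ for large $n$, and put $\kappa'=\kappa\log(1/\varrho)/3$.
Proposition \ref{prop:inverse} shows that, on $\mathcal A$ and for large $n$,
\[
\sup_{0\le\omega\le\omega_*}|\hat\alpha(\omega)-\alpha(\omega)|\le\lambda_n .
\]
Hence $a(t)\,\dr t\in\mathcal D_n$ and $\hat\tau_n\le\tau$ on $\mathcal A$.

Next, we compare moments on $\mathcal A$.
The signed measure $\mu=\hat\mu-a(t)\,\dr t$ has total variation at most $2$.
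Its Fourier transform is bounded on $[0,\omega_*]$ by $2\lambda_n$, which is at most $1/(2m)!$ for large $n$.
Since $\omega_*S\le1$, the Taylor polynomial of this transform of degree $2m-1$ is bounded on $[0,\omega_*]$ by $3/(2m)!$.
We use the standard fact that a polynomial of degree at most $2m$ which is bounded by one on a fixed interval has coefficients bounded by $C^m$.
It gives
\begin{equation}\label{eq:mom}
\max_{0\le k\le m}\Bigl|\int t^k\,\mu(\dr t)\Bigr|\le\frac{3C^m\,m!}{(2m)!}\le\frac{3C^m}{m!}.
\end{equation}

To prove (i), note that the coefficients of $\varphi_0,\ldots,\varphi_m$ are bounded by $C^m$.
By \eqref{eq:mom}, on $\mathcal A$ the function $\hat a_n$ is within $C^m/m!$ in $L^2$ of the projection of $a$ on the polynomials of degree at most $m$.
By Jackson's theorem, this projection is within $Cm^{-\beta}$ of $a$.
Off $\mathcal A$, we use $\|\hat a_n\|_2\le Cm$, which follows from $\|\varphi_k\|_\infty\le C\sqrt{k+1}$.

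For (ii) and (iii), work on $\mathcal A$ and put $h=\tau-\hat\tau_n\ge0$ and $k=\lfloor m/2\rfloor$.
With $T_k$ the Chebyshev polynomial, let
\[
\Pi(t)=T_k\Bigl(\frac{2(t+1)}{\hat\tau_n+1}-1\Bigr)^2 .
\]
This polynomial is non-negative, is at most one on $[0,\hat\tau_n]$, and has coefficients bounded by $C^m$.
By \eqref{eq:mom}, $\int\Pi a\le2$ for large $n$.
For $t\ge\tau-h/2$, the argument of $T_k$ is at least $1+h/(S+1)$.
Moreover, $T_k(1+x)\ge e^{k\sqrt x/2}/2$ for $0\le x\le1$.
Therefore
\[
\int_{\tau-h/2}^\tau a(t)\,\dr t\le8\exp\bigl\{-k\sqrt{h/(S+1)}\bigr\}.
\]
For a fixed kernel, the left-hand side is non-decreasing in $h$ and positive for $h>0$, which proves (ii).
On $\cM_\gamma$ it is at least $(h/2)^\gamma/L$, which forces $h\le C(\log m/m)^2$.
Since $|\hat\tau_n-\tau|\le S$ off $\mathcal A$, we obtain (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:param}]
We claim that, for some integer $r_0$ and all $\theta,\theta'\in\Theta$,
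\begin{equation}\label{eq:lip}
\|\theta-\theta'\|_2\le r_0\max_{r\le r_0}\max_{y\in\cY_r}|\nu_\theta(y)-\nu_{\theta'}(y)| .
\end{equation}
Otherwise, there are $\theta_j\ne\theta_j'$ such that $|\nu_{\theta_j}(y)-\nu_{\theta_j'}(y)|=o(\|\theta_j-\theta_j'\|_2)$ for every $y$.
Along a subsequence, both sequences converge, and so does the direction of $\theta_j-\theta_j'$.
By Theorem \ref{thm:ident}, the two limits coincide.

Write a dot for the limit of a difference divided by $\|\theta_j-\theta_j'\|_2$.
Then $\dot\nu=0$, whereas $(\dot\eta,\dot a)\ne0$ because the derivative is injective.
Equations \eqref{eq:Gamma}--\eqref{eq:h} give $\dot\eta=\dot g=0$ and $\dot h_k=0$ for all $k$.
By \eqref{eq:H},
\[
\sum_l\frac{w_l\,c}{(1-c\alpha_l)(1-c\bar\alpha_l)}\left\{\frac{\dot\alpha_l}{1-c\alpha_l}+\frac{\overline{\dot\alpha_l}}{1-c\bar\alpha_l}\right\}=0
\]
as a meromorphic function of $c$.
For $0<\omega\le\omega_*$, the number $\alpha_0$ is not real and \eqref{eq:gap} holds.
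The double pole at $1/\alpha_0$ then shows that $\dot\alpha(\omega)=0$.
As $\dot\alpha$ is entire, $\dot a=0$.
This contradiction proves \eqref{eq:lip}.

Take the fixed window $B=\{-J,\ldots,r_0J\}$.
Each $\nu(y)$ in \eqref{eq:lip} is a polynomial in finitely many ratios $P(x)/P(0)$, and $P(0)$ is bounded below.
Thus $\|\theta-\theta'\|_2\le C\max_x|P_\theta(x)-P_{\theta'}(x)|$, where $x$ runs over a fixed finite set.
Let $\hat\theta_n$ minimize $\max_x|P_\theta(x)-\hat P(x)|$ over $\Theta$, with $x$ in the same set.
The variance bound in Lemma \ref{lem:blocks} completes the proof.
\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}\label{subsec:proof4}
We take $\eta=1$.
A \emph{labelled tree} is a plane tree with integers $k_v$ attached to its vertices, such that $k_o=0$ at the root and $0\le k_v-k_u\le J$ for every edge $u\to v$.
For such a tree, put
\[
I(a)=\int\prod_v1_{[k_v,k_v+1)}(t_v)\prod_{u\to v}a(t_v-t_u)\prod_v\dr t_v .
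\]

\begin{lem}\label{lem:tv}
There are constants $C_0$ and $C_1$ with the following property, where $R=\lceil C_0\log n\rceil$.
Suppose that $(1,a),(1,a')\in\cH$, and that $|I(a)-I(a')|\le n^{-C_1}$ for all labelled trees with at most $R$ vertices.
Then the total variation distance between the two laws of $(X_0,\ldots,X_{n-1})$ is $o(1)$, uniformly in $a$ and $a'$.
\end{lem}
\begin{proof}
Couple the two Poisson processes of patterns.
The distance is at most
\[
\sum_{r\ge1}(n+rJ)\sum_{y\in\cY_r}|\nu(y)-\nu'(y)| .
\]
By \eqref{eq:borel}, the terms with $r>R$ contribute $o(1)$ if $C_0$ is large.
There are at most $\{4(J+1)\}^r$ labelled trees with $r$ vertices, and $I\le1$.
The trees with one edge give $|g-g'|\le(J+1)n^{-C_1}$.
By \eqref{eq:tree}, the terms with $r\le R$ contribute at most $nC^Rn^{-C_1}$, which is $o(1)$ if $C_1$ is large.
\end{proof}

Let $t_*\in(S/2,3S/4)$ be a rational multiple of $\sqrt2$.
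There is $c_0\in(0,1)$ such that $\mathrm{dist}(jt_*,\Z)\ge c_0/j$ for all integers $j\ge1$.
We consider kernels $a=a_0+b$, where $a_0$ is smooth on $\R$ and $b$ is supported in $[t_*-\delta,t_*+\delta]$, with
\begin{equation}\label{eq:delta}
\delta\le c_0/(4R^2).
\end{equation}

Fix a labelled tree with at most $R$ vertices.
Expanding the product over the edges, we get
\begin{equation}\label{eq:expand}
I(a_0+b)=\sum_E\int_{[-\delta,\delta]^E}W_E(s)\prod_{e\in E}b(t_*+s_e)\,\dr s,
\end{equation}
where $E$ runs over the subsets of the edges.
We now describe $W_E$.
The edges in $E$ divide the vertices into connected components $\cC$.
Let $t_\cC$ be the time of the oldest vertex of $\cC$.
For $v\in\cC$, we have
\[
t_v=t_\cC+d_vt_*+\xi_v(s),
\]
where $d_v$ is the number of edges from the oldest vertex to $v$, and $\xi_v(s)$ is the sum of the $s_e$ along these edges.
The bin constraints restrict $t_\cC$ to the interval with end points
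\[
t_\cC^-=\max_{v\in\cC}\{k_v-d_vt_*-\xi_v(s)\},\quad
t_\cC^+=t_\cC^-\vee\min_{v\in\cC}\{k_v+1-d_vt_*-\xi_v(s)\}.
\]
Its length is at most one.
Writing $t_\cC=t_\cC^-+\vartheta_\cC(t_\cC^+-t_\cC^-)$ with $\vartheta_\cC\in[0,1]$, we obtain
\begin{equation}\label{eq:W}
W_E(s)=\int\prod_\cC(t_\cC^+-t_\cC^-)\prod_{(u\to v)\notin E}a_0(t_v-t_u)\prod_\cC\dr\vartheta_\cC .
\end{equation}

\begin{lem}\label{lem:local}
On $[-\delta,\delta]^E$, each $t_\cC^\pm$ equals a constant minus $\phi_\cC^\pm(s)$.
Here $\phi_\cC^\pm$ is obtained by taking maxima and minima of functions $\xi_v$ which all have the same $d_v$.
\end{lem}
\begin{proof}
Every number compared in the definition of $t_\cC^\pm$ has the form $j-d_vt_*-\xi_v(s)$ with $j\in\Z$.
For two different pairs $(j,d_v)$, the constant parts differ by at least $c_0/R$.
By \eqref{eq:delta}, the variable parts differ by at most $2R\delta<c_0/R$.
So the order of two such numbers does not depend on $s$, and a single pair $(j,d_v)$ is relevant for each end point.
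\end{proof}

Lemma \ref{lem:local} has two consequences.
The functions $\phi_\cC^\pm$ are affine along each line with direction $\mathbf 1$, with slope in $[0,R]$.
They are also positively homogeneous of degree one.
We use the first property for the kernel and the second for the end point.
We also use the following form of Leibniz's rule.
If $|f_i^{(j)}|\le A_iD^j$ for $j\le M$ and $i=1,\ldots,p$, then the $M$th derivative of $\prod_if_i$ is at most $(pD)^M\prod_iA_i$ in absolute value.

\begin{proof}[Proof of Theorem \ref{thm:lowerkernel}]
Put $M=\lceil C_2\log n\rceil$, with $C_2$ chosen below.
Convolve $1_{[-3/4,3/4]}$ with a fixed smooth density on $[-1/16,1/16]$ and with $M$ uniform densities on $[-1/(8M),1/(8M)]$.
The resulting function $\chi$ is supported in $(-1,1)$, equals one on $[-1/2,1/2]$, and satisfies $|\chi^{(j)}|\le(8M)^j$ for $j\le M$.
Its derivatives of any fixed order are bounded uniformly in $M$.
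Define
\[
\delta=\frac{c_0}{4R^2},\quad\Omega=\frac{24eRM}{\delta},\quad
a_0(t)=\frac{\chi(2t/S-1)}{2S},\quad b(t_*+s)=\Omega^{-\beta}\chi(s/\delta)\cos(\Omega s).
\]
We have $\int a_0=3/8$, and $a_0=1/(2S)$ near $t_*$.
Since $\Omega\ge1/\delta$, the $C^\beta$ norm of $b$ is bounded by a constant depending only on $\beta$.
Hence $(1,a_0\pm b)\in\cH_\beta$ for large $L$ and $n$.
As $\Omega\asymp(\log n)^4$, we also have
\[
\|b\|_2\asymp\Omega^{-\beta}\delta^{1/2}\asymp(\log n)^{-4\beta-1}.
\]

In $I(a_0+b)-I(a_0-b)$, only the terms of \eqref{eq:expand} with odd $|E|$ remain.
In such a term, integrate first along the lines $s=s'+z\mathbf 1$.
The product $\prod_{e\in E}\cos(\Omega(s_e'+z))$ is an average of functions $e^{\mi j\Omega z}$ multiplied by constants of modulus one.
Every $j$ is odd, and hence non-zero.

Apart from the factor $\Omega^{-\beta|E|}\le1$, the rest of the integrand is $W_E(s)\prod_e\chi(s_e/\delta)$.
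By \eqref{eq:W}, it is an average of products of at most $3R$ factors.
By Lemma \ref{lem:local}, the lengths $t_\cC^+-t_\cC^-$ and the arguments of $a_0$ are affine in $z$, with slopes at most $2R$ in absolute value.
For large $n$, Leibniz's rule therefore applies with $D=8M/\delta$.
It bounds the $M$th derivative in $z$ by $A^R(24RM/\delta)^M$, where $A=1\vee(2S)^{-1}$.
Integrating by parts $M$ times and summing over $E$, we obtain
\[
|I(a_0+b)-I(a_0-b)|\le2(2A)^Re^{-M}.
\]
This is at most $n^{-C_1}$ if $C_2$ is large.
Lemma \ref{lem:tv} and Le Cam's two-point inequality complete the proof.
\end{proof}

For the end point, we need two perturbations with different supports.
They are provided by a dimension count.

\begin{lem}\label{lem:rank}
Let $\Phi:\R^{K+2}\to\R^K$ be a polynomial map, and let $V_j$ be the span of $e_1,\ldots,e_j$.
There are $j\in\{1,\ldots,K+1\}$, $p\in V_j$, and $p'\in V_{j+1}$ such that $p_1,\ldots,p_j>0$, $p'_1,\ldots,p'_{j+1}>0$, and $\Phi(p)=\Phi(p')$.
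\end{lem}
\begin{proof}
Let $r_j$ be the maximal rank of the derivative of $\Phi|_{V_j}$.
Since $0\le r_1\le\cdots\le r_{K+2}\le K$, we have $r_j=r_{j+1}$ for some $j$.
The maximal rank is attained on a dense open subset of $V_j$.
Choose a point $p^0$ of this subset whose first $j$ coordinates are positive.
Then $\Phi|_{V_{j+1}}$ has constant rank $r_j$ near $p^0$.
By the rank theorem, it maps a neighborhood of $p^0$ into a manifold of dimension $r_j$.
As a map into this manifold, $\Phi|_{V_j}$ is a submersion at $p^0$, and so it is open there.
For small $\epsilon>0$, the point $p'=p^0+\epsilon e_{j+1}$ therefore has the same image as some $p\in V_j$ close to $p^0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowertau}]
Since $\kappa$ is arbitrary, it suffices to bound the risk below by a constant multiple of $n^{-\kappa}$.
Fix $\zeta$ with $(\beta+1)/\gamma<\zeta<1$, and put $\delta=n^{-\kappa}$ and $\sigma=\delta^\zeta$.
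Then \eqref{eq:delta} holds for large $n$.
Let $M$ be a large integer, not depending on $n$, to be chosen below.

For $1\le k<M$, consider the functions on $\R^k$ obtained from sums of distinct coordinates by taking maxima and minima.
There are finitely many of them.
Let $\mathcal G_k$ be the finite set of products of fewer than $M$ such functions, and let $K=\sum_{k<M}|\mathcal G_k|$.
For $p\in\R^{K+2}$, put
\[
\psi_p(x)=\sum_{i=1}^{K+2}p_i\{(x-x_{i-1})(x_i-x)\}_+^\beta,\quad x_i=\frac{i}{K+2}.
\]
Apply Lemma \ref{lem:rank} to the polynomial map with coordinates
\begin{equation}\label{eq:functionals}
p\mapsto\int\phi(x)\prod_{i=1}^k\psi_p(x^{(i)})\,\dr x,\quad\phi\in\mathcal G_k,\quad1\le k<M,
\end{equation}
where $x=(x^{(1)},\ldots,x^{(k)})$.
We obtain non-negative functions $\psi_p$ and $\psi_{p'}$ on $[0,1]$ with the same values of \eqref{eq:functionals}, whose supports end at two successive points $x_i$.
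Multiplying both by the same small constant, we may assume that their $C^\beta$ norms are at most one.

Let $f(t)=c_f\{(t-S/4)(t_*-t)\}_+^\beta$, with $c_f$ chosen so that $\int f=1/2$.
For a fixed smooth density $\varphi$ supported in $[0,1]$, define
\[
a_0(t)=\int f(t+\sigma x)\varphi(x)\,\dr x,\quad
b(t_*+s)=\delta^\beta\psi_p(s/\delta),\quad b'(t_*+s)=\delta^\beta\psi_{p'}(s/\delta).
\]
The function $a_0$ vanishes to the right of $t_*$.
So the end points of $a=a_0+b$ and $a'=a_0+b'$ differ by $\delta/(K+2)$.

Both kernels belong to $\cH_\beta$ if $L$ is large, independently of $M$, and $n$ is large.
We check that they also belong to $\cM_\gamma$.
If $h\ge3\sigma$, the mass of $a_0$ in $[\tau-h,\tau]$ is at least $c(h-\delta-\sigma)^{\beta+1}\ge c'h^\gamma$, where $c'$ does not depend on $M$.
If $h\le3\sigma$, the mass of $b$ or $b'$ in this interval is at least $c_M(h\wedge\delta)^{\beta+1}$.
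This exceeds $h^\gamma$ for large $n$, because $\gamma>\zeta\gamma>\beta+1$.

It remains to compare $I(a)$ and $I(a')$.
With $A=1\vee\|f\|_\infty$, we have $|a_0^{(j)}|\le A(C_M/\sigma)^j$ for $j\le M$.
In \eqref{eq:expand}, the term with $E=\emptyset$ is common to both kernels.
Each term with $|E|\ge M$ is at most $A^R\delta^M$.

Suppose that $1\le|E|<M$.
By \eqref{eq:W} and Lemma \ref{lem:local}, $W_E(s)$ is a fixed smooth function of the quantities $\xi_v(s)$ and $\phi_\cC^\pm(s)$.
These quantities are positively homogeneous and bounded by $M\delta$.
Apply Taylor's formula to $z\mapsto W_E(zs)$ on $[0,1]$.
It shows that $W_E$ is a linear combination of functions in $\mathcal G_{|E|}$ plus a remainder.
By Leibniz's rule, the remainder is at most $A^R(C_MR\delta/\sigma)^M$, after enlarging $C_M$.
The functions in $\mathcal G_{|E|}$ are homogeneous.
By the choice of $p$ and $p'$, the linear combination therefore gives the same integral in \eqref{eq:expand} for $b$ and for $b'$.
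Summing over $E$, we obtain
\[
|I(a)-I(a')|\le2(2A)^R\bigl\{\delta^M+(C_MR\,\delta^{1-\zeta})^M\bigr\}.
\]
The factor $(2A)^R$ is at most a power of $n$ which does not depend on $M$.
So the right-hand side is at most $n^{-C_1}$ for large $n$, once $M$ is large enough.
Lemma \ref{lem:tv} and Le Cam's two-point inequality give a lower bound of order $\delta/(K+2)$, as required.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Achab et~al.(2018)]{A18}
Achab, M., E. Bacry, S. Ga\"iffas, I. Mastromatteo, and J.-F. Muzy (2018). Uncovering causality from multivariate Hawkes integrated cumulants. \emph{J. Mach. Learn. Res.} 18.

\bibitem[Bacry and Muzy(2016)]{BM16}
Bacry, E. and J.-F. Muzy (2016). First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. \emph{IEEE Trans. Inform. Theory} 62, 2184--2202.

\bibitem[Buchmann and Gr\"ubel(2003)]{BG03}
Buchmann, B. and R. Gr\"ubel (2003). Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} 31, 1054--1074.

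\bibitem[Cand\`es and Tao(2007)]{CT07}
Cand\`es, E. and T. Tao (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35, 2313--2351.

\bibitem[Chen et~al.(2025)]{CKS25}
Chen, F., J. Kwan, and T. Stindl (2025). Estimating the Hawkes process from a discretely observed sample path. \emph{J. Comput. Graph. Statist.}

\bibitem[Cheysson and Lang(2022)]{CL22}
Cheysson, F. and G. Lang (2022). Spectral estimation of Hawkes processes from count data. \emph{Ann. Statist.} 50, 1722--1746.

\bibitem[Duverger and Rousseau(2026)]{DR26}
Duverger, M. and J. Rousseau (2026). The Bernstein--von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.

\bibitem[Fujimori and Tsukuda(2024)]{FT24}
Fujimori, K. and K. Tsukuda (2024). Two step estimations via the Dantzig selector for models of stochastic processes with high-dimensional parameters. arXiv:2404.00888.

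\bibitem[Gong et~al.(2015)]{G15}
Gong, M., K. Zhang, B. Sch\"olkopf, D. Tao, and P. Geiger (2015). Discovering temporal causal relations from subsampled data. In \emph{Proceedings of the 32nd International Conference on Machine Learning}.

\bibitem[Hansen and Sargent(1983)]{HS83}
Hansen, L.~P. and T.~J. Sargent (1983). The dimensionality of the aliasing problem in models with rational spectral densities. \emph{Econometrica} 51, 377--387.

\bibitem[Hawkes(1971)]{H71}
Hawkes, A.~G. (1971). Point spectra of some mutually exciting point processes. \emph{J. Roy. Statist. Soc. Ser. B} 33, 438--443.

\bibitem[Hawkes and Oakes(1974)]{HO74}
Hawkes, A.~G. and D. Oakes (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 493--503.

\bibitem[Henrici(1974)]{H74}
Henrici, P. (1974). \emph{Applied and Computational Complex Analysis}, Volume 1. Wiley.

\bibitem[Karim et~al.(2025)]{KLM25}
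Karim, R.~S., R.~J.~A. Laeven, and M. Mandjes (2025). Compound multivariate Hawkes processes: large deviations and rare event simulation. \emph{Bernoulli} 31.

\bibitem[Kirchner(2016)]{K16}
Kirchner, M. (2016). Hawkes and INAR($\infty$) processes. \emph{Stochastic Process. Appl.} 126, 2494--2525.

\bibitem[Kirchner(2017)]{K17}
Kirchner, M. (2017). An estimation procedure for the Hawkes process. \emph{Quant. Finance} 17, 571--595.

\bibitem[Reynaud-Bouret and Schbath(2010)]{RS10}
Reynaud-Bouret, P. and S. Schbath (2010). Adaptive estimation for Hawkes processes; application to genome analysis. \emph{Ann. Statist.} 38, 2781--2822.

\bibitem[Shlomovich et~al.(2022)]{S22}
Shlomovich, L., E.~A.~K. Cohen, N. Adams, and L. Patel (2022). Parameter estimation of binned Hawkes processes. \emph{J. Comput. Graph. Statist.} 31, 990--1000.

\bibitem[Wu and Yang(2019)]{WY19}
Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.

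\bibitem[Zhou and Papadogeorgou(2022)]{ZP22}
Zhou, L. and G. Papadogeorgou (2022). Bayesian inference for aggregated Hawkes processes. arXiv preprint.
\end{thebibliography}
\end{document}
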